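\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\term}[1]{\text{\textcircled{\scriptsize #1}}}

\begin{document}
\title{A refutation and a short repair of the convergence theorem of the ADAM-Optimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
The ADAM-Optimizer is a standard tool for training neural networks. Bock, Goppold and Wei\ss{} state a bound for its error sum and reduce it to a conjecture. That bound cannot be proved at full strength: it is false for every admissible choice of parameters, even for one fixed smooth convex function of one variable. We prove a corrected bound, in which two quantities are replaced, and show by examples that neither replacement can be omitted. The proof consists of one identity and three elementary estimates. It needs no substitute for the conjecture and no relation between the two decay rates.
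\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{N}{eural} networks are usually trained by gradient methods with adaptive step sizes, and the best known of these is the ADAM-Optimizer of Kingma and Ba \cite{KB}. Bock, Goppold and Wei\ss{} \cite{BGW} found errors in its convergence proof. Their main result, Theorem 4.4, is a revised bound on the error sum, or regret. Its proof relies on their Conjecture 4.2, an estimate for $\sum_t \hat m_t^2/\sqrt{t\hat v_t}$.

Two obstacles to this argument are known. Reddi, Kale and Kumar \cite{RKK} noticed that \cite{KB} treats $t\hat v_t$ as nondecreasing, which it need not be. The same step occurs in \cite{BGW}. They also showed that ADAM with a projection can have nonvanishing average regret. Heilman and Mohanty \cite{HM} extended this to all decay rates, and Zhang et al.\ \cite{Anon} give unconstrained stochastic examples of nonconvergence. Secondly, Akrout and Tweed \cite{AT} disproved the conjecture, and proved a version with a logarithmic factor for a restricted range of parameters.

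\emph{We do not prove Theorem 4.4 of \cite{BGW} as stated, because it is false.} Section \ref{sec:counter} refutes it under its exact hypotheses, with bias correction, decaying momentum, bounded iterates and no projection. The examples show that each of the two obstacles alone is fatal to the stated inequality.

What we prove instead is Theorem \ref{thm:main}, a corrected inequality that needs no additional hypothesis. The closest valid proofs we know are those for the variant AMSGrad, in \cite{RKK} and in the streamlined analysis of Alacaoglu, Malitsky, Mertikopoulos and Cevher \cite{AMMC}. Both need a separate estimate of a sum like the one in the conjecture, under the condition $\beta_1^2<\beta_2$. In our proof that sum never appears, because we pair the momentum with the next iterate instead of the current one. Looking one step ahead is a known device, called forward regret in \cite{SJT,JGS}, and the telescoping of squared distances is as in Zinkevich \cite{Z}. We do use the geometric decay of the momentum assumed in \cite{BGW}, whereas \cite{AMMC} allows constant momentum.

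\section{Neural Networks}
The weights of a network form a vector $w\in\R^d$. In training step $t$ they are judged by an error function $e_t:\R^d\to\R$, which may depend on the current batch. As in \cite{BGW}, every $e_t$ is assumed convex and differentiable. The index $i$ denotes a coordinate, and products, quotients and roots of vectors are taken coordinatewise.

\section{Method of moments - ADAM}
\subsection{Method of moments}
Throughout, $\eta>0$, $\epsilon\ge0$ and $\beta_1,\beta_2,\lambda\in(0,1)$ are fixed, and $\beta_{1,t}:=\beta_1\lambda^{t-1}$.

\begin{definition}\textbf{(Moments)}
For gradients $g_1,g_2,\dots$ let $m_0=v_0=0$ and
\begin{align*}
m_t&:=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t, & \hat m_t&:=m_t/(1-\beta_1^t),\\
v_t&:=\beta_2v_{t-1}+(1-\beta_2)g_t^2, & \hat v_t&:=v_t/(1-\beta_2^t).
\end{align*}
\end{definition}
Thus $\hat v_t$ is a weighted mean of $g_1^2,\dots,g_t^2$, and $\hat v_t\ge v_t\ge(1-\beta_2)g_t^2$.

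\subsection{ADAM-Optimizer}
\begin{definition}\textbf{(ADAM step)}
Starting from $w_1\in\R^d$, let $g_t:=\nabla e_t(w_t)$ and
\begin{equation}\label{eq:step}
w_{t+1}:=w_t-\frac{\eta}{\sqrt t}\,\frac{\hat m_t}{\sqrt{\hat v_t}+\epsilon}.
\end{equation}
\end{definition}
If a denominator is zero, then all gradients so far vanish in that coordinate, and we put $0/0:=0$. The indexing is that of the proof in \cite{BGW}. That proof takes $\epsilon=0$, while the algorithm there has $\epsilon>0$, so we allow both.

\section{Convergence proof}\label{sec:proof}
All we need to know about the momentum is that it stays close to the gradient.

\begin{lemma}\label{lem:mom}
Fix a coordinate, omit its index, and suppose $|g_t|\le G_\infty$ for $t\le T$. Then $|m_t|\le G_\infty$ and $|g_t-m_t|\le2\beta_1G_\infty\lambda^{t-1}$ for $t\le T$. Moreover,
\[
\sum_{t=1}^T\frac{|g_t-m_t|}{\sqrt t}\le\frac{2\beta_1}{1-\beta_1}\sum_{t=1}^T\frac{|g_t|}{\sqrt t}.
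\]
\end{lemma}
\begin{proof}
The first two bounds hold because $m_t$ is a convex combination of $m_{t-1}$ and $g_t$, and $g_t-m_t=\beta_{1,t}(g_t-m_{t-1})$. Let $S:=\sum_{t\le T}|g_t|/\sqrt t$ and $M:=\sum_{t\le T}|m_{t-1}|/\sqrt t$. From $m_0=0$ and $|m_t|\le\beta_1|m_{t-1}|+|g_t|$ we get $M\le\beta_1M+S$. So the sum on the left is at most $\beta_1(S+M)\le2\beta_1S/(1-\beta_1)$.
\end{proof}

\begin{definition}\textbf{(Error sum)}
Let $w^*$ minimize $\sum_{t=1}^Te_t$ over the set of iterates $\chi:=\{w_1,\dots,w_T\}$. Then
\[
R(T):=\sum_{t=1}^T\bigl(e_t(w_t)-e_t(w^*)\bigr).
\]
\end{definition}

The standing hypotheses are
\begin{equation}\label{eq:hyp}
\|g_t\|_\infty\le G_\infty,\qquad \|w_n-w_m\|_\infty\le D_\infty\qquad(1\le t,n,m\le T).
\end{equation}
In \cite{BGW} the Euclidean norms are also assumed bounded. This follows from \eqref{eq:hyp}, and those bounds do not enter the result. With $g_{1:T,i}:=(g_{1,i},\dots,g_{T,i})$, the statement in question is the following.

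\begin{claim}[{\cite[Theorem 4.4]{BGW}}, refuted below]\label{claim}
If \eqref{eq:hyp} holds and $\gamma:=\beta_1^2/\sqrt{\beta_2}<1$, then
\begin{equation}\label{eq:claim}
R(T)\le\frac{D_\infty^2}{2\eta(1-\beta_1)}\sum_{i=1}^d\sqrt{T\hat v_{T,i}}
+\frac{dD_\infty^2G_\infty}{2\eta(1-\beta_1)(1-\lambda)^2}
+\frac{\eta(1+\beta_1)}{(1-\beta_1)\sqrt{1-\beta_2}\,(1-\gamma)}\sum_{i=1}^d\|g_{1:T,i}\|_2.
\end{equation}
\end{claim}

The next two quantities take the places of $\sqrt{T\hat v_{T,i}}$ and $\|g_{1:T,i}\|_2$.

\begin{definition}\textbf{(Total increase and gradient sum)}
Let $s_{0,i}:=0$ and $s_{t,i}:=\sqrt t\,(\sqrt{\hat v_{t,i}}+\epsilon)$. Then
\[
V_{T,i}:=\sum_{t=1}^T\max\{s_{t,i}-s_{t-1,i},0\},\qquad
S_{T,i}:=\sum_{t=1}^T\frac{|g_{t,i}|}{\sqrt t}.
\]
\end{definition}

\begin{theorem}\label{thm:main}
If \eqref{eq:hyp} holds, then for all $\beta_1,\beta_2,\lambda\in(0,1)$, $\eta>0$ and $\epsilon\ge0$,
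\begin{equation}\label{eq:main}
R(T)\le\frac{D_\infty^2}{2\eta}\sum_{i=1}^dV_{T,i}
+\frac{dD_\infty^2G_\infty}{2\eta(1-\beta_1)(1-\lambda)^2}
+\frac{\eta(1+\beta_1)}{2(1-\beta_1)\sqrt{1-\beta_2}}\sum_{i=1}^dS_{T,i}.
\end{equation}
\end{theorem}

\begin{proof}
By convexity, $R(T)\le\sum_i\sum_tg_{t,i}(w_{t,i}-w_i^*)$. Fix a coordinate and omit its index. Put $x_t:=w_t-w^*$ for $t\le T$ and $x_{T+1}:=0$, so that always $|x_t|\le D_\infty$. Put also
\[
\delta_t:=x_t-x_{t+1},\qquad c_t:=1-\beta_1^t,\qquad a_t:=c_ts_t/\eta.
\]
We have $m_tx_{t+1}=a_t\delta_tx_{t+1}$, by \eqref{eq:step} for $t<T$ and trivially for $t=T$. Since $x_t^2-x_{t+1}^2=2\delta_tx_{t+1}+\delta_t^2$, this gives the identity
\[
g_tx_t=\underbrace{\tfrac12a_t(x_t^2-x_{t+1}^2)}_{\term1}
+\underbrace{g_t\delta_t-\tfrac12a_t\delta_t^2}_{\term2}
+\underbrace{(g_t-m_t)x_{t+1}}_{\term3}.
\]
We sum each term over $t=1,\dots,T$.

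\emph{Term} \term1. The sequences $c_t$ and $V_t$ are nonnegative and nondecreasing, and $s_t\le V_t$. Hence
\[
\eta(a_t-a_{t-1})=c_t(s_t-s_{t-1})+(c_t-c_{t-1})s_{t-1}\le c_tV_t-c_{t-1}V_{t-1},
\]
and the right side is nonnegative. With $a_0=x_{T+1}=0$ and $c_T\le1$ we obtain
\[
\sum_t\term1=\frac12\sum_t(a_t-a_{t-1})x_t^2\le\frac{D_\infty^2}{2\eta}V_T.
\]

\emph{Term} \term2. If $g_t=0$, it is at most $0$. Otherwise $a_t\ge(1-\beta_1)\sqrt{t(1-\beta_2)}\,|g_t|/\eta>0$, and maximizing over $\delta_t$ gives $\term2\le g_t^2/(2a_t)$. Therefore
\[
\sum_t\term2\le\frac{\eta}{2(1-\beta_1)\sqrt{1-\beta_2}}\,S_T.
\]

\emph{Term} \term3. The inequality of arithmetic and geometric means gives $|x_{t+1}|\le D_\infty\le D_\infty^2\sqrt t/\eta+\eta/(4\sqrt t)$. By Lemma \ref{lem:mom} and $\sum_t\sqrt t\,\lambda^{t-1}\le\sum_{t\ge1}t\lambda^{t-1}=(1-\lambda)^{-2}$,
\[
\sum_t\term3\le\frac{2\beta_1D_\infty^2G_\infty}{\eta(1-\lambda)^2}+\frac{\eta\beta_1}{2(1-\beta_1)}\,S_T.
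\]

Add the three estimates, use $2\beta_1\le1/(2(1-\beta_1))$ and $1\le1/\sqrt{1-\beta_2}$, and sum over the coordinates.
\end{proof}

Under the monotonicity used tacitly in \cite{KB,BGW}, we recover the rate announced there.

\begin{corollary}\label{cor}
Let $\epsilon=0$, assume \eqref{eq:hyp}, and let $t\hat v_{t,i}$ be nondecreasing in $t\le T$ for every $i$.
\begin{enumerate}
\item[(a)] $R(T)/T\le C/\sqrt T$, where $C$ depends only on $d,D_\infty,G_\infty,\eta,\beta_1,\beta_2,\lambda$.
\item[(b)] Inequality \eqref{eq:claim} holds with $1/(1-\gamma)$ replaced by $\frac12\sqrt{1+\ln T}$. In particular, it holds unchanged if $\gamma<1$ and $1+\ln T\le4/(1-\gamma)^2$.
\end{enumerate}
\end{corollary}
\begin{proof}
Here $V_{T,i}=\sqrt{T\hat v_{T,i}}\le G_\infty\sqrt T$. For (a), insert $S_{T,i}\le2G_\infty\sqrt T$ in \eqref{eq:main}. For (b), insert the Cauchy--Schwarz estimate $S_{T,i}\le\sqrt{1+\ln T}\,\|g_{1:T,i}\|_2$.
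\end{proof}

For the usual values $\beta_1=0.9$ and $\beta_2=0.999$, the last condition in (b) holds for all $T\le10^{47}$.

\section{Counterexamples}\label{sec:counter}
In this section $d=1$ and $w_1=0$. The parameters are arbitrary unless stated otherwise, with $\gamma<1$ wherever \eqref{eq:claim} is mentioned. Implied constants depend only on the parameters. In each example $D_\infty$ bounds the diameter of the whole infinite trajectory. Enlarging $\chi$ can only increase $R(T)$, so it would not rescue the claim.

\begin{theorem}\label{thm:A}
Claim \ref{claim} is false. For every $K>0$ there are a smooth convex function $e$ with $0\le e'\le1$ and numbers $T,D_\infty$ such that, for $e_t=e$ and $G_\infty=1$, \eqref{eq:hyp} holds and $R(T)$ exceeds $K$ times the right side of \eqref{eq:claim}.
\end{theorem}
\begin{proof}
Let $N\ge2$ be so large that $\beta_{1,N+1}\le\sqrt{\beta_2}/2$. Run the recursion with $g_t=1$ for $t\le N$ and $g_t=0$ for $t>N$. Then $0<m_t\le1$, so $w_t$ decreases strictly. Choose $e$ so that $e'$ is smooth and nondecreasing, equals $0$ on $(-\infty,w_{N+1}]$ and equals $1$ on $[w_N,\infty)$. By induction, ADAM applied to $e$ produces exactly these gradients and iterates.

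For $t\le N$ we have $\hat v_t=1$ and $1-\beta_1\le\hat m_t\le1/(1-\beta_1)$, so $w_t-w_{t+1}=\Theta(1/\sqrt t)$. For $t=N+k$ we have $m_t\le(\sqrt{\beta_2}/2)^k$ and $\hat v_t\ge(1-\beta_2)\beta_2^k$, so $w_t-w_{t+1}=O(2^{-k})$. Hence we may take $D_\infty=O(\sqrt N)$.

Let $T=2N$. The iterate $w_{N+1}$ minimizes $e$ on $\R$, so every summand of $R(T)$ is nonnegative and
\[
R(T)\ge\sum_{t=1}^N\bigl(e(w_t)-e(w_N)\bigr)=\sum_{t=1}^{N-1}t\,(w_t-w_{t+1})=\Theta(N^{3/2}).
\]
But $\hat v_T=\beta_2^N/(1+\beta_2^N)$, so the three terms on the right of \eqref{eq:claim} are $o(1)$, $O(N)$ and $O(\sqrt N)$. Let $N\to\infty$.
\end{proof}

In this example $S_T=O(\sqrt N)$, so correcting only the third term of \eqref{eq:claim} does not help. The next example has $V_T=\sqrt{T\hat v_T}$, so correcting only the first term does not help either. It also shows that the order $\sqrt{\ln T}$ in Corollary \ref{cor}(b) is optimal. It adapts the gradients $1/\sqrt t$ that Akrout and Tweed \cite{AT} used against the conjecture.

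In both remaining examples we use the following consequence of Lemma \ref{lem:mom}:
\begin{equation}\label{eq:rho}
|\hat m_t-g_t|\le G_\infty\Bigl(\frac{\beta_1^t}{1-\beta_1}+2\lambda^{t-1}\Bigr),
\qquad\text{so}\qquad\sum_{t=1}^\infty|\hat m_t-g_t|<\infty.
\end{equation}
Their error functions are $e_t(w)=g_tw$, so comparison with $w_1=0$ gives $R(T)\ge\sum_{t\le T}g_tw_t$. We choose the slopes recursively. Since ADAM is deterministic, this defines one fixed sequence of functions.

\begin{theorem}\label{thm:B}
Let $\epsilon=0$. There are linear $e_t$ with $|g_t|\le1$, bounded iterates and $t\hat v_t=1$ for all $t$, such that
\[
R(T)\ge\frac\eta2\ln T-O(1),\qquad \|g_{1:T}\|_2^2=\ln T+O(1).
\]
The right side of \eqref{eq:claim} is then $O(\sqrt{\ln T})$, so \eqref{eq:claim} fails for all large $T$.
\end{theorem}
\begin{proof}
Put $q_1:=1$ and, for $t\ge2$,
\[
q_t:=\frac1{1-\beta_2}\Bigl(\frac{1-\beta_2^t}{t}-\beta_2\frac{1-\beta_2^{t-1}}{t-1}\Bigr)
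=\frac1t\Bigl(1-\frac1{t-1}\sum_{j=1}^{t-1}\beta_2^j\Bigr).
\]
Then $0<q_t\le1$ and $q_t=1/t+O(1/t^2)$. Choose $g_t:=\sqrt{q_t}$ if $w_t\ge0$, and $g_t:=-\sqrt{q_t}$ otherwise. This gives the stated value of $\|g_{1:T}\|_2^2$. By induction $v_t=(1-\beta_2^t)/t$, so $t\hat v_t=1$ and $w_{t+1}=w_t-\eta\hat m_t$. The choice of signs yields
\[
|w_{t+1}|\le\max\{|w_t|,\eta\}+\eta|\hat m_t-g_t|,
\]
so the iterates are bounded by \eqref{eq:rho}. Now sum $\hat m_tw_t=(w_t^2-w_{t+1}^2)/(2\eta)+\eta\hat m_t^2/2$ over $t\le T$. By \eqref{eq:rho}, replacing $\hat m_t$ by $g_t$ changes each side by $O(1)$. Hence $\sum_{t\le T}g_tw_t=\frac\eta2\ln T+O(1)$.
\end{proof}

Finally, without monotonicity the rate in \cite[Corollary 4.5]{BGW} fails as well, so $V_T$ cannot be replaced by a multiple of $G_\infty\sqrt T$. The slope pattern $(c,-1,-1)$ is due to \cite{RKK}, and its drift at $c=2$ is computed in \cite{HM}. Akrout and Tweed \cite{AT} remark that weight decay can replace the projection in the example of \cite{RKK}. We use a change of signs instead, which leaves $v_t$ untouched.

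\begin{theorem}\label{thm:C}
There are linear $e_t$ with $|g_t|\le2$ and bounded iterates such that $\liminf_{T\to\infty}R(T)/T>0$.
\end{theorem}
\begin{proof}
Block $k$ consists of the times $3k-2,3k-1,3k$. Put $y_k:=w_{3k-2}$. In this block use the slopes $(2,-1,-1)$ if $y_k\le1$, and $(2,1,1)$ if $y_k>1$. The squares are $(4,1,1)$ in both cases. So for $j=1,2,3$ and $k\to\infty$,
\[
\hat v_{3k-3+j}\to p_j:=1+\frac{3\beta_2^{j-1}}{1+\beta_2+\beta_2^2}.
\]
The numbers $h_j:=\eta/(\sqrt3(\sqrt{p_j}+\epsilon))$ satisfy $0<h_1<h_2<h_3$. Hence $A:=h_2+h_3-2h_1$ and $B:=h_2+h_3+2h_1$ are positive. By \eqref{eq:step} and \eqref{eq:rho}, we have $w_{t+1}-w_t=O(1/\sqrt t)$ and
\[
\sqrt k\,(y_{k+1}-y_k)=
\begin{cases}A+o(1)&\text{if }y_k\le1,\\ -B+o(1)&\text{if }y_k>1.\end{cases}
\]
For large $k$ this gives $|y_{k+1}-1|\le\max\{|y_k-1|,1\}$, so the iterates are bounded.

Summation by parts now shows $\sum_{k\le K}\sqrt k\,(y_{k+1}-y_k)=O(\sqrt K)$. Let $n_K$ count the $k\le K$ with $y_k>1$. Then $A(K-n_K)-Bn_K=o(K)$, so $n_K/K\to A/(A+B)>0$. Up to an error $O(1/\sqrt k)$, block $k$ contributes $4y_k>4$ to $\sum_tg_tw_t$ if $y_k>1$, and $0$ otherwise. Therefore $R(T)\ge4n_{\lfloor T/3\rfloor}-O(\sqrt T)$.
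\end{proof}

\section{Conclusion and outlook}
The main theorem of \cite{BGW} fails for two independent reasons. The final value $\sqrt{T\hat v_T}$ forgets earlier step sizes, and $\|g_{1:T}\|_2$ can be too small by a factor of order $\sqrt{\ln T}$. Theorem \ref{thm:main} corrects both points and drops the condition $\gamma<1$. It reduces a bound $R(T)\le C\sqrt T$ to the estimate $V_{T,i}=O(\sqrt T)$. Since $V_{T,i}$ can be computed during training, a natural next question is which error functions keep it that small.

\end{document}
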